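\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\ut}{\underline{\theta}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}

\title[Gated networks almost never lose rank]{Gradient flow almost never loses rank in gated networks of optimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study shallow networks of gated linear units (GLU, SwiGLU, GEGLU) with $m$ neurons, trained on $N$ generic inputs in $\R^d$, $d\ge36$, with arbitrary labels. If $md\ge20N$ and the gate vectors have fixed distinct lengths, then every critical point of a convex cost is a global minimum or a strict saddle. For the logistic gate, $m(d-8\sqrt d)\ge N$ suffices, and this threshold is asymptotically sharp. If the norm of the remaining weights is also fixed, and is large relative to the labels, then for the $L^2$ loss both the standard and the adapted gradient flow reach zero loss from almost every initialization, and the Jacobian has full rank at all times. Linear interpolation in output space thus holds with $O(N)$ parameters and no rank hypothesis.
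\end{abstract}

\maketitle

\section{Introduction}

Training a neural network means moving a parameter vector $\ut\in\R^K$ until the vector $\ux(\ut)\in\R^N$ of outputs on the data minimizes a convex cost. Chen and Mu\~noz Ewald \cite{CE24}, building on \cite{Che23}, compared the standard gradient flow with an adapted flow. For the $L^2$ loss, the adapted flow moves the output along a straight line to the labels, provided the Jacobian $D$ of $\ux$ keeps full rank.

This proviso contains the whole difficulty of non-convex training. Knowing that $D$ has full rank almost everywhere does not help: every suboptimal critical point lies in the exceptional set, and such points can attract open sets of trajectories. Ordinary networks can have suboptimal local minima however wide they are \cite{DLS22}. The published convergence theorems we know of with $K$ close to $N$ concern a neighborhood of a specially scaled random initialization \cite{MZ22,BAM22}, or quadratic activations, which can fit only $O(d^2)$ samples in dimension $d$ \cite{SJL19}.

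Here we remove the rank hypothesis, with $K=O(N)$ and no upper bound on $N$, for the gated layers of \cite{DFAG17,Sha20}, which are widely used in language models. All weights are trained, subject to normalization.

We first show that a network with at least $20N/d$ neurons and distinct gates has no suboptimal local minima, for almost all inputs and all labels (Theorem \ref{thm-landscape}). For the logistic gate the critical width is $(1+o(1))N/d$ as $d$ and $N/d$ grow. Without gates, the same statement fails up to width about $N/3$ (Proposition \ref{prp-sharp}). Our main result is that, for the normalized network, the standard and adapted flows avoid rank loss and reach zero loss from almost every initial point (Theorem \ref{thm-flow}).

The mechanism is as follows. At a point of rank loss, the mixed second derivatives of each neuron produce directions of negative curvature, of which the convex cost can cancel at most $N$. So it is enough to bound the ranks of these mixed derivatives from below. The bound must hold at all parameter values simultaneously, including those that depend on the data, and this is the main step (Proposition \ref{prp-rank}). The results are qualitative: we do not estimate the training time, or the constant $R_0$ in Theorem \ref{thm-flow}.

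Section \ref{sec:applications} treats weight decay and classification, and shows that the set of global minimizers is connected. Earlier work is discussed in section \ref{sec:related}. The appendix collects the facts from analytic geometry that we use.

\section{Main results}\label{sec:main}

Consider the gated network with a linear skip connection,
\begin{align}\label{net}
f_{\ut}(x)=u_0\cdot x+\sum_{j=1}^m (u_j\cdot x)\,\sigma(w_j\cdot x),\qquad x\in\R^d .
\end{align}
Its parameters are $\ut=(U,W)$, with $U=(u_0,\dots,u_m)$ and $W=(w_1,\dots,w_m)$, so $K=(2m+1)d$. Since the output is scalar, the outer weights have been absorbed into the $u_j$. For inputs $X=(x_1,\dots,x_N)$, let
\begin{align}
\ux(\ut)=(f_{\ut}(x_i))_{i\le N}=\Phi(W)\,U ,
\end{align}
which defines the $N\times(m+1)d$ matrix $\Phi(W)$. A cost is a function $\C$ on $\R^N$. The $L^2$ cost is $\C(\ux)=\frac1{2N}|\ux-\uy|^2$.

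The gate $\sigma:\R\to\R$ is real analytic and satisfies:
\begin{itemize}
\item[(A1)] $\sigma'$ has at most one real zero.
\item[(A2)] If $|\lambda_1|,\dots,|\lambda_k|$ are nonzero and distinct, the functions $1$, $\sigma(\lambda_jt)$, $\sigma'(\lambda_jt)$, $j\le k$, are linearly independent over the polynomials in $t$.
\end{itemize}
The logistic function $(1+e^{-z})^{-1}$, SiLU and GELU are examples (Lemma \ref{lem-gates}). Except in Proposition \ref{prp-sharp}, we assume one of the following conditions on the width:
\begin{itemize}
\item[(W1)] $d\ge36$ and $md\ge20N$;
\item[(W2)] $\sigma$ is the logistic function and $m(d-8\sqrt d)\ge N$.
\end{itemize}
By Sard's theorem, fitting an open set of labels requires $K\ge N$. So both conditions are of optimal order, and (W2) allows $K=(2+o(1))N$.

We say that the gates are \emph{distinct} if $w_j\ne0$ and $w_j\ne\pm w_l$ for $j\neq l$. In that case, restricting to generic lines through the origin and using (A2) shows that
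\begin{align}\label{indep}
1,\ \sigma(w_j\cdot x),\ \sigma'(w_j\cdot x)\quad\text{are linearly independent over }\R[x].
\end{align}
Fix distinct numbers $\gamma_1,\dots,\gamma_m>0$, for instance the lengths of the $w_j$ at a Gaussian initialization, and define
\begin{align}
\Nn=\{\ut:\ |w_j|=\gamma_j\text{ for all }j\},\qquad
\M_R=\{\ut\in\Nn:\ |U|=R\},\quad R>0.
\end{align}
The gates are distinct at every point of $\Nn$.

\medskip
\noindent\textbf{Notation.} For $r\in\R^N$, let $h_r(\ut)=\langle r,\ux(\ut)\rangle=\sum_{j\ge0}u_j\cdot G_j$, where
\begin{align}
G_0=\sum_i r_ix_i,\qquad G_j=\sum_i r_i\,\sigma(w_j\cdot x_i)\,x_i .
\end{align}
Thus $\Phi(W)^Tr=(G_0,\dots,G_m)$. The mixed derivative of $h_r$ in $u_j$ and $w_j$ is the symmetric matrix
\begin{align}
M_j=\sum_i r_i\,\sigma'(w_j\cdot x_i)\,x_ix_i^T,
\end{align}
and we set $c_j=d-\rk M_j$. The \emph{index} of a quadratic form is its number of negative eigenvalues. A \emph{strict saddle} is a critical point whose Hessian has positive index.

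\subsection{Rank of the mixed derivatives}

\begin{prop}\label{prp-rank}
For almost every $X$, the following holds for all $W$ with distinct gates and all $r\ne0$. If $\Phi(W)^Tr=0$, then
\begin{align}\label{ranksum}
\sum_{j=1}^m\max\{\rk M_j-1,\,0\}\ \ge\ N+3 .
\end{align}
\end{prop}

The proof rests on three lemmas. The first handles vectors $r$ of small support.

\begin{lemma}\label{lem-small}
Let $s\ge d$. For almost every $(x_1,\dots,x_s)$ and all $\beta\in(\R\setminus0)^s$, the kernel of $\sum_i\beta_ix_ix_i^T$ has dimension less than $\sqrt{2s}$.
\end{lemma}

\begin{proof}
Let $Y$ be the matrix with rows $x_i^T$. The map $(\beta,Y)\mapsto Y^T\diag(\beta)Y$ into the symmetric matrices is a submersion wherever $\rk Y=d$. The symmetric matrices with kernel of dimension $c$ form a manifold of codimension $c(c+1)/2$, whose preimage therefore has dimension $s+sd-c(c+1)/2$. If $c\ge\sqrt{2s}$, this is less than $sd$, and the preimage projects to a null set of matrices $Y$.
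\end{proof}

The second says that a family of large function spaces with few parameters cannot satisfy a linear relation involving many generic points.

\begin{lemma}\label{lem-generic}
Let $\Pi\subset\R^P$ be open, let $\psi:\Pi\times\R^d\to\R^n$ be real analytic, and let $s>3P$. Suppose that for every $\pi\in\Pi$ the components of $\psi(\pi,\cdot)$ span a space of dimension at least $s+P+2$. Then for almost every $(x_1,\dots,x_s)$ there are no $\pi\in\Pi$ and $r\in(\R\setminus0)^s$ with
\begin{align}\label{relation}
\sum_{i=1}^s r_i\,\psi(\pi,x_i)=0 .
\end{align}
\end{lemma}

\begin{proof}
Suppose not. By Lemma \ref{lem-dim}(a), there is a solution $(\pi,r)$ depending analytically on $(x_1,\dots,x_s)$ in some ball $\mathcal O$. Let $T_i\subset\R^n$ be the span of the vectors $\psi(\pi,x_l)$ and $\partial_a\psi(\pi,x_l)$ for $l\le i$ and $a\le d$, where $\partial_a$ acts on the second argument. Put $T_0=0$.

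Differentiate \eqref{relation} with respect to the $a$-th coordinate of $x_l$. Since $r_l\ne0$, this expresses $\partial_a\psi(\pi,x_l)$ as a combination of the $s$ vectors $\psi(\pi,x_i)$ and the $P$ vectors $\sum_ir_i\,\partial_{\pi_p}\psi(\pi,x_i)$. Hence
\begin{align}\label{Tdim}
\dim T_s\le s+P .
\end{align}
Let $I=\{i:\dim T_i-\dim T_{i-1}\le1\}$. Then $2(s-|I|)\le s+P$, so $|I|\ge(s-P)/2>P$.

Now fix a set $I$ with $|I|>P$. Let $E_I$ be the semianalytic set of all $(\pi,x_1,\dots,x_s)$ that satisfy \eqref{Tdim} and have $\dim T_i-\dim T_{i-1}\le1$ for $i\in I$. Take $i\in I$ and fix the coordinates $\pi,x_1,\dots,x_{i-1}$ of a point of $E_I$. Since $\dim T_{i-1}\le s+P$, there are vectors $\xi,\tilde\xi\perp T_{i-1}$ for which the functions $F=\xi\cdot\psi(\pi,\cdot)$ and $\tilde F=\tilde\xi\cdot\psi(\pi,\cdot)$ are linearly independent. Because $\dim(T_i/T_{i-1})\le1$, the vectors $(F,\nabla F)$ and $(\tilde F,\nabla\tilde F)$ are linearly dependent at $x_i$. Thus $x_i$ is a zero of $F\nabla\tilde F-\tilde F\nabla F$. This analytic map is not identically zero, as $\tilde F/F$ is not constant.

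By Lemma \ref{lem-dim}(b), each $E_I$ projects to a null set of $(x_1,\dots,x_s)$. These finitely many projections cover $\mathcal O$, which is a contradiction.
\end{proof}

The third lemma is needed only under (W2). Its proof uses a transcendence theorem to vary the inputs, algebraically, while the values of all gates stay fixed.

\begin{lemma}\label{lem-ax}
Let $\sigma$ be logistic and $2kd<s$. For almost every $(x_1,\dots,x_s)$, all $r\in(\R\setminus0)^s$ and all distinct gates $w_1,\dots,w_k$,
\begin{align}\label{corank}
\sum_{j=1}^k\frac{c_j(c_j+1)}2\le s+kd .
\end{align}
\end{lemma}

\begin{proof}
Write $\beta_{ij}=\sigma'(w_j\cdot x_i)$. By \eqref{indep}, the function $\sum_j\sigma'(w_j\cdot x)(v_j\cdot x)$ is not identically zero unless all $v_j$ vanish. It depends on $2kd<s$ parameters. By Lemma \ref{lem-dim}(b), for almost all inputs and all distinct gates,
\begin{align}\label{fullcol}
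\text{the $s\times kd$ matrix with rows }(\beta_{i1}x_i^T,\dots,\beta_{ik}x_i^T)\text{ is injective.}
\end{align}

Suppose that given values $c_1,\dots,c_k$ occur for a non-null set of inputs. By Lemma \ref{lem-dim}(a), they are realized by $r$ and $w_j$ depending analytically on the inputs in a ball. Let $\mathbb L$ be the field of quotients of real analytic functions on this ball. Let $\mathbb E\subset\mathbb L$ be generated over $\R$ by the functions $e^{w_j\cdot x_i}$, and let $\tau$ be the transcendence degree over $\mathbb E$ of the $sd$ coordinates of the inputs.

We claim that $\tau\ge sd-kd$. Among the functions $w_j\cdot x_i$, choose a maximal family $z_1,\dots,z_n$ that is $\mathbb Q$-linearly independent modulo constants. Then $\mathbb E$ has transcendence degree at most $n$ over $\R$. Enlarge the family by a maximal number $n'$ of input coordinates, preserving independence. The Jacobian of $z_1,\dots,z_{n+n'}$ has rank $sd$. By Ax's theorem (Theorem \ref{thm-ax}), the $z_\nu$ and $e^{z_\nu}$ have transcendence degree at least $n+n'+sd$ over $\R$. They lie in the field generated by $\mathbb E$, the inputs, the $kd$ entries of the $w_j$, and $n'$ further exponentials. Hence $n+n'+sd\le n+\tau+kd+n'$, as claimed.

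Let $\mathbb K=\mathbb E(r_1,\dots,r_s)$, which contains every $\beta_{ij}$. At least $sd-kd-s$ input coordinates are algebraically independent over $\mathbb K$. In characteristic zero, a derivation $\partial:\mathbb L\to\mathbb L$ vanishing on $\mathbb K$ can be prescribed arbitrarily on these. So the vectors $(\partial x_i)_{i\le s}$, over all such $\partial$, form a subspace $\mathcal V\subset\mathbb L^{sd}$ of codimension at most $s+kd$.

The kernel of $M_j$ over $\mathbb L$ has dimension $c_j$. For $v,v'$ in this kernel,
\begin{align*}
0=\partial(v^TM_jv')=v^T(\partial M_j)v'=\sum_ir_i\beta_{ij}\,\big((vv'^T+v'v^T)x_i\big)\cdot\partial x_i .
\end{align*}
Therefore, if the $q_j$ are symmetric matrices with range in $\ker M_j$, the vector $\big(r_i\sum_j\beta_{ij}q_jx_i\big)_{i\le s}$ annihilates $\mathcal V$. Statement \eqref{fullcol} holds over $\mathbb L$. Applied to each row of the $q_j$, it shows that this vector vanishes only if all $q_j$ do. The tuples $(q_j)$ form a space of dimension $\sum_jc_j(c_j+1)/2$, and \eqref{corank} follows.
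\end{proof}

\begin{proof}[Proof of Proposition \ref{prp-rank}]
We may assume that any $d$ or fewer inputs are linearly independent, and that no $d+1$ lie on an affine hyperplane. We also discard the finitely many null sets that arise below from applying the lemmas to subsets of the inputs. None of these sets depends on $r$ or $W$.

Let $S$ be the support of $r$ and $s=|S|$. Since $G_0=0$, we have $N\ge s\ge d+1$. The set $S_j=\{i\in S:\sigma'(w_j\cdot x_i)\ne0\}$ also has more than $d$ elements. This is clear if $\sigma'$ has no zero. If $\sigma'(z_*)=0$, then $S_j$ is nonempty, because the $x_i$, $i\in S$, do not all lie on the hyperplane $w_j\cdot x=z_*$. Moreover
\begin{align*}
0=G_j-\sigma(z_*)G_0=\sum_{i\in S_j}r_i\big(\sigma(w_j\cdot x_i)-\sigma(z_*)\big)x_i ,
\end{align*}
and every coefficient is nonzero by (A1) and Rolle's theorem. So $|S_j|>d$. Lemma \ref{lem-small} now gives
\begin{align}\label{smallcase}
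c_j<\sqrt{24d}\quad\text{for all $j$, if }s\le12d .
\end{align}

\emph{Assume (W1).} We show that fewer than $N/(6d)$ neurons have $\rk M_j\le d/12$. If $s\le12d$ there are none, by \eqref{smallcase}. Otherwise, let $k\ge2$ be the largest integer with $6kd<s$, and suppose that there are $k$ such neurons, say $j=1,\dots,k$.

Put $\rho=\lfloor d/12\rfloor$. Each $\ker M_j$ contains a $12$-dimensional subspace $V_j$ of $\R^{\rho+12}\times\{0\}$. Such subspaces, each with a basis, are parametrized analytically by finitely many charts of dimension $12\rho\le d$. So $\pi=(w_j,V_j)_{j\le k}$ consists of $P\le2kd<s/3$ parameters. The equations $G_j=0$ and $M_jV_j=0$ form a relation \eqref{relation} among the $x_i$, $i\in S$, in which the components of $\psi$ span the functions
\begin{align*}
\sigma(w_j\cdot x)(\xi\cdot x),\qquad \sigma'(w_j\cdot x)(v\cdot x)(\xi\cdot x),\qquad \xi\in\R^d,\ v\in V_j .
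\end{align*}
For each $j$, the products $(v\cdot x)(\xi\cdot x)$ span a space of dimension $12d-66$. By \eqref{indep}, the total dimension is $k(13d-66)$. Since $k\ge2$ and $d\ge36$,
\begin{align*}
s+P+2\le 8kd+6d+2\le k(13d-66).
\end{align*}
This contradicts Lemma \ref{lem-generic}.

All other neurons have $\rk M_j-1>d/12-1\ge d/18$. So the sum in \eqref{ranksum} exceeds $(md-N/6)/18\ge\frac{119}{108}N$, which is more than $N+3$ because $N\ge37$.

\emph{Assume (W2).} Let $J=\{j:c_j\ge5\sqrt d\}$. If $s\le12d$, then $J$ is empty by \eqref{smallcase}. Otherwise $k=\lceil s/(8d)\rceil$ satisfies $2kd<s$, and Lemma \ref{lem-ax} gives $\sum c_j^2<3s$ over any set of at most $k$ neurons. As $25dk>3s$, it follows that $|J|<k$, and then that $\sum_{j\in J}c_j\le3s/(5\sqrt d)$. In either case $\sum_{j\in J}c_j\le N/\sqrt d\le m\sqrt d$. The sum in \eqref{ranksum} is therefore at least
\begin{align*}
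m(d-1)-6m\sqrt d\ \ge\ N+m(2\sqrt d-1)\ \ge\ N+3,
\end{align*}
since (W2) forces $d>64$.
\end{proof}

From now on $X$ is as in Proposition \ref{prp-rank}. The excluded null set depends neither on the labels nor on the $\gamma_j$.

\subsection{Critical points}

\begin{lemma}\label{lem-index}
Let $r\ne0$, and let $\ut$ be a critical point of $h_r$ on $\R^K$, $\Nn$ or $\M_R$. If its gates are distinct and $\Phi(W)^Tr=0$, then $\Hess h_r$ has index at least $N+2$ at $\ut$.
\end{lemma}

\begin{proof}
The function $h_r(\cdot,W)$ vanishes identically. So in each of the three cases the Hessian has the form
\begin{align*}
2\langle\delta U,A\,\delta W\rangle+B(\delta W),\qquad
\langle\delta U,A\,\delta W\rangle=\sum_{j=1}^m\delta u_j^TM_j\,\delta w_j ,
\end{align*}
with $B$ a quadratic form. Each constraint $\delta w_j\perp w_j$ lowers the rank of the $j$-th block by at most one, and $\delta U\perp U$ lowers the total rank by at most one. Hence $\rk A\ge N+2$ by \eqref{ranksum}. Let $\delta W$ range over a complement of $\ker A$, and put $\delta U=-tA\,\delta W$. For large $t$, the Hessian is negative definite on the resulting subspace.
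\end{proof}

Let $D$ denote the differential of $\ux$ on the parameter space under consideration. If $\ut$ is a critical point of $\C\circ\ux$ and $r=\nabla\C(\ux(\ut))$, then $\ut$ is a critical point of $h_r$, and
\begin{align}\label{hess}
\Hess(\C\circ\ux)=D^T(\nabla^2\C)D+\Hess h_r .
\end{align}
The first term vanishes on $\ker D$, which has codimension at most $N$.

\begin{thm}\label{thm-landscape}
Let $\C$ be convex and of class $C^2$. Let $\ut$ be a critical point of $\C\circ\ux$ on $\Nn$, or a critical point on $\R^K$ with distinct gates. Then either $\ux(\ut)$ minimizes $\C$ over $\R^N$, or $\ut$ is a strict saddle.
\end{thm}

\begin{proof}
If $r=\nabla\C(\ux(\ut))$ vanishes, the first alternative holds. Otherwise, stationarity in $U$ gives $\Phi(W)^Tr=0$. By Lemma \ref{lem-index} and \eqref{hess}, the index is at least two.
\end{proof}

The next result shows that (W2) is asymptotically sharp for Theorem \ref{thm-landscape}, and that gating saves a factor of order $d$ in the width.

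\begin{prop}\label{prp-sharp}
If $N\ge(m+1)(d+2)$, then for a nonempty open set of data $(X,\uy)$, the $L^2$ cost has a nondegenerate local minimum on $\Nn$ with positive loss. For the ungated network $u_0\cdot x+\sum_ja_j\sigma(w_j\cdot x)$, with $|w_j|=\gamma_j$, the same holds as soon as $N\ge3m+d+1$.
\end{prop}

\begin{proof}
By (A2), there are real numbers $t_i,r_i$, for $i\le2m+1$, such that $\sum_ir_it_i=0$ and the function $p(\lambda)=\sum_ir_it_i\,\sigma(\lambda t_i)$ satisfies $p(\gamma_j)=0$ and $p'(\gamma_j)=-1$ for all $j$. Fix a unit vector $e$, and let $\ut_*$ be given by $w_j=\gamma_je$ and $u_j=e$. Put $x_i=t_ie$ for $i\le2m+1$. At least $(m+1)d$ inputs remain. Give them $r_i=0$, and use \eqref{indep} to choose them so that $\Phi$ is injective at $\ut_*$. Let $\uy=\ux(\ut_*)-r$.

On $\Nn$ we have $w_j\cdot e=\gamma_j-|\delta w_j|^2/(2\gamma_j)$, where $\delta w_j=w_j-\gamma_je$. Also $h_r=\sum_{j\ge1}(u_j\cdot e)\,p(w_j\cdot e)$. Up to third order in $\delta\ut$, it follows that
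\begin{align*}
|\ux(\ut)-\uy|^2=|r|^2+\sum_j\gamma_j^{-1}|\delta w_j|^2+|D\,\delta\ut|^2 .
\end{align*}
The quadratic part is positive definite because $\Phi$ is injective. By the implicit function theorem, this minimum persists under small changes of $(X,\uy)$.

For the ungated network, take $a_j=1$ and $p(\lambda)=\sum_ir_i\sigma(\lambda t_i)$. There are only $m+d$ linear parameters, so $m+d$ further inputs suffice.
\end{proof}

\begin{remark}
Theorem \ref{thm-landscape} needs some separation of the gates. Let $\sigma$ be logistic and $N\ge d^2+3d$, and take all $w_j=w\ne0$ and $u_j=u\ne0$. The functions $1,\sigma,\sigma',\sigma''$ have poles of different orders, so they are independent over the polynomials. For generic inputs we can thus choose $r$ with all $G_j=0$, all $M_j=0$, and $\sum_ir_i\sigma''(w\cdot x_i)(u\cdot x_i)x_ix_i^T$ equal to the identity. Then $h_r\ge0$ nearby. So this point is a local minimum in $\R^K$ with positive $L^2$ loss for the labels $\ux(\ut)-r$, at any width. We do not know whether such minima occur for generic labels.
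\end{remark}

\subsection{Standard and adapted gradient flow}

Equip $\M_R$ with any real analytic Riemannian metric, such as the one induced by $\R^K$. The two flows of \cite{CE24} are
\begin{align}
\partial_s\ut&=-D^T\nabla\C(\ux(\ut)), \label{SGF}\\
\partial_s\ut&=-(D^TD)^+D^T\nabla\C(\ux(\ut))=-D^+\nabla\C(\ux(\ut)), \label{AGF}
\end{align}
where $s$ now denotes time and ${}^+$ is the pseudoinverse.

The image of $\M_R$ is compact, so some of its points of rank loss are not saddles. The next lemma shows that these can obstruct training only when the labels are comparable in size to $R$, or larger.

\begin{lemma}\label{lem-compact}
There is a constant $R_0>0$, depending only on $X$, $\sigma$ and the $\gamma_j$, such that for all $R>0$, $r\ne0$ and critical points $\ut$ of $h_r$ on $\M_R$:
\begin{itemize}
\item[(a)] $\Hess h_r$ has rank at least $N+2$;
\item[(b)] if $h_r(\ut)\ge-R|r|/R_0$, then $\Hess h_r$ has index at least $N+2$.
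\end{itemize}
\end{lemma}

\begin{proof}
By scaling we may take $R=|r|=1$. Stationarity in $U$ gives $\Phi(W)^Tr=\mu U$, where $\mu=h_r(\ut)$. In the directions $\delta U\perp U$, $\delta W=0$, the Hessian equals $-\mu|\delta U|^2$. These directions span a space of dimension $(m+1)d-1\ge N+2$. If $\mu=0$, Lemma \ref{lem-index} applies. This proves (a), and shows that the index is at least $N+2$ whenever $\mu\ge0$.

The critical pairs $(r,\ut)$ with index less than $N+2$ form a closed subset of the compact space $S^{N-1}\times\M_1$. On this subset $\mu$ is continuous and negative. Hence $\mu<-1/R_0$ there, for some $R_0$.
\end{proof}

\begin{thm}\label{thm-flow}
Let $\uy\in\R^N$ and $R\ge R_0|\uy|$. Let $\C$ be convex and real analytic, with a minimum at $\uy$. For almost every initial point $\ut(0)\in\M_R$, the following hold.
\begin{itemize}
\item[(i)] Along the standard flow \eqref{SGF}, $\rk D=N$ at all times, and $\ut(s)$ converges to a point $\ut_*$ with $\C(\ux(\ut_*))=\min_{\R^N}\C$.
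\item[(ii)] For the $L^2$ cost, the adapted flow \eqref{AGF} exists for all $s\ge0$, has $\rk D=N$ at all times, and satisfies
\begin{align}\label{line}
\ux(\ut(s))=\uy+e^{-s/N}\big(\ux(\ut(0))-\uy\big).
\end{align}
\end{itemize}
Moreover, if $\uy$ is a regular value of $\ux|_{\M_R}$, as is true for almost every $\uy$, then for the $L^2$ cost both flows converge exponentially fast, and the smallest eigenvalue of $DD^T$ is bounded away from zero along each.
\end{thm}

\begin{proof}
(i) By Lemma \ref{lem-compact}(a), the set of critical pairs $(r,\ut)\in S^{N-1}\times\M_R$ is locally contained in submanifolds of codimension $N+2$, that is, of dimension $\dim\M_R-3$. Its projection to $\M_R$ is the set $\Sigma=\{\rk D<N\}$. So the union of the trajectories of \eqref{SGF} that meet $\Sigma$ is covered by smooth images of finitely many manifolds of dimension $\dim\M_R-2$, and is null.

Let $\ut$ be a critical point of $\C\circ\ux$ with $r=\nabla\C(\ux(\ut))\ne0$. Convexity gives $\langle r,\ux(\ut)-\uy\rangle\ge0$, and hence $h_r(\ut)\ge-|r||\uy|\ge-R|r|/R_0$. By Lemma \ref{lem-compact}(b) and \eqref{hess},
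\begin{align}\label{index2}
\text{every critical point with }\C>\textstyle\min_{\R^N}\C\text{ has index at least two.}
\end{align}
Since $\M_R$ is compact, Theorem \ref{thm-loj} completes the proof of (i).

(ii) On $\M_R\setminus\ux^{-1}(\uy)$ define
\begin{align*}
\ell=|\ux-\uy|,\qquad \omega=(\ux-\uy)/\ell\in S^{N-1}.
\end{align*}
By Sard's theorem, almost every $e\in S^{N-1}$ is a regular value of $\omega$. Fix such an $e$. Then $\mathcal L=\omega^{-1}(e)$ is an analytic submanifold with tangent spaces $D^{-1}(\R e)$, and $\ran D+\R e=\R^N$ at each of its points. We study the gradient flow of $\ell$ on $\mathcal L$.

At a point of $\mathcal L\setminus\Sigma$, the tangent space is the orthogonal sum of $\ker D$ and $\R D^+e$, and the gradient of $\ell|_{\mathcal L}$ is a positive multiple of $D^+e$. There, the gradient flow of $\ell$ is a reparametrization of \eqref{AGF}.

At a point of $\mathcal L\cap\Sigma$ we have $e\notin\ran D$. So the tangent space is $\ker D$, and the point is critical for $\ell|_{\mathcal L}$. Choose $r\perp\ran D$ with $\langle r,e\rangle=1$. The point is critical for $h_r$ on $\M_R$, and on $\mathcal L$ we have
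\begin{align*}
h_r=\langle r,\uy\rangle+\ell\ \ge\ -|r||\uy| .
\end{align*}
Thus the Hessian of $\ell|_{\mathcal L}$ is the restriction of $\Hess h_r$ to $\ker D$. By Lemma \ref{lem-compact}(b), the point is a strict saddle of $\ell|_{\mathcal L}$.

A trajectory on $\mathcal L$ along which $\ell$ stays bounded away from zero lies in a compact subset of $\mathcal L$. By Theorem \ref{thm-loj} it converges to a critical point, and such trajectories fill a null subset of $\mathcal L$. Along every other trajectory $\ell\to0$, and no critical point is met. After reparametrization, it is a solution of \eqref{AGF} in $\M_R\setminus\Sigma$, along which $\partial_s\ux=-(\ux-\uy)/N$. This gives \eqref{line}, and $s\to\infty$ because $\ell\to0$.

The initial points for which \eqref{AGF} has no global solution in $\M_R\setminus\Sigma$ form a Borel set. We have shown that it meets almost every fiber of $\omega$ in a null set. Since $\omega$ is a submersion outside the null set $\Sigma\cup\ux^{-1}(\uy)$, Fubini's theorem proves (ii).

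Finally, if $\uy$ is a regular value, then $DD^T$ is uniformly positive definite near the compact set $\ux^{-1}(\uy)$. Both flows eventually remain in such a neighborhood, and have full rank before that. In the neighborhood $|\ux-\uy|$ decays exponentially, and $|\partial_s\ut|$ is at most a constant times $|\ux-\uy|$.
\end{proof}

\begin{remark}
Some condition of the form $R\ge R_0|\uy|$ is necessary, since $|\ux|$ is at most a constant times $R$ on $\M_R$. For $Q$ outputs and the $L^2$ cost, the theorem applies to $Q$ separate networks \eqref{net}, with $O(QN)$ parameters in total when $N\ge d$.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Weight normalization and weight decay}

The constraints can be built into the network, as in \cite{SK16}, by writing $U=RV/|V|$ and $w_j=\gamma_jv_j/|v_j|$. The unconstrained Euclidean flows in $(V,v_1,\dots,v_m)$ preserve $|V|$ and each $|v_j|$. On each level set of these norms, they are the flows \eqref{SGF} and \eqref{AGF} for a product of round metrics. So Theorem \ref{thm-flow} holds for the normalized network from Lebesgue almost every point of $\R^K$.

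The constraint on $U$ can also be replaced by weight decay, which requires no knowledge of $R_0$.

\begin{coro}
Let $\C$ be convex and real analytic with a minimum at $\uy$, and let $\lambda>0$. From almost every point of $\Nn$, the gradient flow of $\C\circ\ux+\frac\lambda2|U|^2$ converges to a point where
\begin{align}
|U|\le R_0|\uy|,\qquad |\nabla\C(\ux)|\le\lambda R_0^2\,|\uy| .
\end{align}
In particular, the final $L^2$ loss is $O(\lambda^2)$, uniformly over these initial points.
\end{coro}

\begin{proof}
Sublevel sets are compact, so almost every trajectory converges to a critical point that is not a strict saddle. There $\Phi(W)^Tr=-\lambda U$, with $r=\nabla\C(\ux)$. If $r=0$, then $U=0$ and we are done.

Let $r\ne0$. If $U=0$, the Hessian vanishes in the directions $\delta W$, while its mixed block is nonzero by Proposition \ref{prp-rank}. The point would then be a strict saddle. So $R=|U|>0$. The point is critical for $\C\circ\ux$ on $\M_R$, and is not a strict saddle there either. Lemma \ref{lem-compact}(b) and \eqref{hess} give $-h_r>R|r|/R_0$. The two bounds now follow from $-h_r\le|r||\uy|$ and $-h_r=\lambda R^2$.
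\end{proof}

\subsection{Cross-entropy loss}

For two classes and labels with positive components, as in \cite{CE24}, the cross-entropy is a convex analytic function of the logits that attains its minimum, so Theorem \ref{thm-flow}(i) applies. For hard labels $y_i=\pm1$, the cost $\C(\ux)=\sum_i\log(1+e^{-y_i\ux_i})$ has no minimum, but the data are still fitted.

\begin{coro}
If $R\ge NR_0$, then for all labels in $\{\pm1\}^N$, almost every trajectory of \eqref{SGF} converges to a network that classifies every training point correctly.
\end{coro}

\begin{proof}
Almost every trajectory converges to a critical point that is not a strict saddle. Let $b_i=y_i\ux_i$ be its margins, so that $r=\nabla\C$ has entries $-y_i/(1+e^{b_i})$. By Lemma \ref{lem-compact}(b) and \eqref{hess},
\begin{align*}
N|r|<-h_r=\sum_i\frac{b_i}{1+e^{b_i}}<\frac N2 .
\end{align*}
Thus $|r_i|<\frac12$, which means $b_i>0$, for every $i$.
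\end{proof}

\subsection{Connectedness of the minimizers}

\begin{coro}
If $R\ge R_0|\uy|$, then $\{\ut\in\M_R:\ux(\ut)=\uy\}$ is nonempty and connected.
\end{coro}

\begin{proof}
The set is nonempty by Theorem \ref{thm-flow}. Let $c>0$ be a regular value of the $L^2$ loss on $\M_R$. Perturb the loss slightly in $C^2$, inside $\{\C\circ\ux>c\}$, so that its critical points in this region become nondegenerate. By \eqref{index2} and compactness, they all have index at least two. So, up to homotopy, $\M_R$ is obtained from $\{\C\circ\ux\le c\}$ by attaching cells of dimension at least two \cite{Mil63}. This does not change the number of components, and $\M_R$ is connected. Hence $\{\C\circ\ux\le c\}$ is connected. As $c\downarrow0$, these compact connected sets decrease to the set in question.
\end{proof}

\section{Some related work}\label{sec:related}

\subsection*{Landscapes}
The closest earlier result is due to Soudry and Carmon \cite{SC16}. For piecewise linear networks with $md\ge N$, they show that differentiable local minima have zero loss, once the activation of every neuron on every sample is multiplied by independent noise. We use no such noise, and must instead deal with gate values that depend on the data through the weights. Lemma \ref{lem-ax} can be read as a substitute for their independence assumption.

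For general activations, results on critical points and on connected sublevel sets ask for a layer of width about $N$ or more \cite{NH17,VBB19,Ngu19}. Quadratic activations are treated in \cite{SJL19,DL18}. Excluding second-order critical points for generic data by a dimension count is familiar from low-rank semidefinite programming \cite{BVB16}. Local minima can also be removed by adding one special neuron \cite{LSLS18}, but trajectories may then escape to infinity. The compactness of $\M_R$ rules this out here.

\subsection*{Convergence with few parameters}
Oymak and Soltanolkotabi \cite{OS20} proved convergence from a random initialization for ordinary shallow networks with $md\gtrsim N^2$, and observed numerically that $md\gtrsim N$ should suffice. Nearly linear overparametrization is reached in the lazy regime in \cite{MZ22,BAM22}, and an algorithmic threshold is predicted by dynamical mean field theory in \cite{MU25}. Those works concern ungated networks, and our results do not settle their questions for that architecture. Gated networks whose gates are frozen are linear models, and fit data at width near $N/d$ \cite{FMS19}.

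\subsection*{The Jacobian}
Generic full rank of $D$ underlies the capacity bounds of \cite{MT24}, and is used along the iterates of gradient descent in \cite{Wan26}. It does not by itself control limit points. Three of our arguments adapt classical ideas. The index of $\Hess h_r$ on $\ker D$ is the quantity behind the second-order openness conditions of control theory \cite[Chapter 20]{AS04}. The differentiation leading to \eqref{Tdim} is the idea of Terracini's lemma on secant varieties. The use of Sard's theorem for the direction map $\omega$ comes from Smale's global Newton method \cite{Sma76}.

\appendix
\section{Analytic tools}

Every semianalytic set is a countable union of analytic submanifolds \cite{BM88}.

\begin{lemma}\label{lem-dim}
Let $\Pi\subset\R^P$ be open, let $E\subset\Pi\times(\R^d)^s$ be semianalytic, and let $E'$ be its projection to $(\R^d)^s$.
\begin{itemize}
\item[(a)] If $E'$ is not null, the projection has an analytic section over some ball.
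\item[(b)] Let $I\subset\{1,\dots,s\}$ with $|I|>P$. Suppose that for each $i\in I$, fixing $\pi,x_1,\dots,x_{i-1}$ confines the coordinate $x_i$ of points of $E$ to a set with empty interior. Then $E'$ is null.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $E$ is a submanifold. For (a), Sard's theorem gives a point where the projection is a submersion, and the implicit function theorem applies. For (b), take a point near which all the maps $(\pi,x_1,\dots,x_i)$, $0\le i\le s$, have constant rank on $E$. The rank starts at $P$ or less and grows by at most $d$ at each step. If it grew by $d$ at a step $i\in I$, then $x_i$ would be a submersion on a fiber of the preceding map, contrary to the hypothesis. Hence $\dim E\le P+sd-|I|<sd$.
\end{proof}

The first part of the next theorem is due to {\L}ojasiewicz \cite{Loj84}. The second is a standard consequence of the center-stable manifold theorem; see \cite{LPP19}.

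\begin{thm}\label{thm-loj}
Consider the negative gradient flow of a real analytic function on a real analytic Riemannian manifold. Every forward trajectory contained in a compact set converges to a critical point. The points whose trajectories converge to a strict saddle form a null set.
\end{thm}

\begin{thm}[{\cite[Theorem 3]{Ax71}}]\label{thm-ax}
Let $z_1,\dots,z_n$ be real analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\R(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ over $\R$ is at least $n$ plus the generic rank of the Jacobian of $(z_1,\dots,z_n)$.
\end{thm}

\begin{lemma}\label{lem-gates}
Conditions (A1) and (A2) hold for the logistic function, for SiLU, $z/(1+e^{-z})$, and for GELU, $z\Psi(z)$, where $\Psi$ is the standard Gaussian distribution function.
\end{lemma}

\begin{proof}
The logistic function has positive derivative. For the other two, the zeros of $\sigma'$ are those of the increasing functions $1+z+e^z$ and $z+\Psi(z)/\Psi'(z)$, respectively. This gives (A1).

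For (A2), consider a relation $p_0+\sum_j\big(p_j\,\sigma(\lambda_jt)+q_j\,\sigma'(\lambda_jt)\big)=0$ with polynomial coefficients, and continue it to complex $t$. Let $|\lambda_1|$ be the largest of the $|\lambda_j|$. By induction, it is enough to show that $p_1=q_1=0$.

In the first two cases, $\sigma$ has simple poles at the odd multiples of $i\pi$. For $j\ne1$, the number $n\lambda_j/\lambda_1$ is an integer for at most one prime $n$. So for all large primes $n$, the point $t=i\pi n/\lambda_1$ is a pole of $\sigma(\lambda_1t)$ and of no other $\sigma(\lambda_jt)$. The double poles of $\sigma'$ at these points force $q_1=0$, and then the simple poles of $\sigma$ force $p_1=0$.

For GELU, divide the relation by $\Psi'(z)$, where $z=\lambda_1t$, and let $t\to\infty$ along the imaginary axis. The terms with $j\ne1$ decay exponentially, as does the term with $p_0$. Hence so does $(zp_1+q_1)\Psi(z)/\Psi'(z)+zq_1$. On this axis $\Psi/\Psi'$ has the asymptotic series $-\sum_{n\ge0}(-1)^n(2n-1)!!\,z^{-2n-1}$. This series diverges, so it is not the expansion of a rational function. Therefore $zp_1+q_1=zq_1=0$.
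\end{proof}

\begin{thebibliography}{DFAG17}

\bibitem[AS04]{AS04} A.~Agrachev and Yu.~Sachkov. \emph{Control theory from the geometric viewpoint}. Springer, 2004.

\bibitem[Ax71]{Ax71} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem[BAM22]{BAM22} S.~Bombari, M.~H. Amani, and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022. arXiv:2205.10217.

\bibitem[BM88]{BM88} E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem[BVB16]{BVB16} N.~Boumal, V.~Voroninski, and A.~Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.

\bibitem[CE24]{CE24} T.~Chen and P.~Mu\~noz Ewald. Gradient flow in parameter space is equivalent to linear interpolation in output space. arXiv preprint, August 2024.

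\bibitem[Che23]{Che23} T.~Chen. Global $\mathcal L^2$ minimization at uniform exponential rate via geometrically adapted gradient descent in deep learning. arXiv:2311.15487, 2023.

\bibitem[DFAG17]{DFAG17} Y.~Dauphin, A.~Fan, M.~Auli, and D.~Grangier. Language modeling with gated convolutional networks. \emph{ICML}, 2017.

\bibitem[DL18]{DL18} S.~Du and J.~Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.

\bibitem[DLS22]{DLS22} T.~Ding, D.~Li, and R.~Sun. Suboptimal local minima exist for wide neural networks with smooth activations. \emph{Math. Oper. Res.}, 47, 2022.

\bibitem[FMS19]{FMS19} J.~Fiat, E.~Malach, and S.~Shalev-Shwartz. Decoupling gating from linearity. arXiv preprint, 2019.

\bibitem[{\L}oj84]{Loj84} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 115--117, 1984.

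\bibitem[LPP19]{LPP19} J.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.

\bibitem[LSLS18]{LSLS18} S.~Liang, R.~Sun, J.~Lee, and R.~Srikant. Adding one neuron can eliminate all bad local minima. \emph{NeurIPS}, 2018.

\bibitem[Mil63]{Mil63} J.~Milnor. \emph{Morse theory}. Princeton University Press, 1963.

\bibitem[MT24]{MT24} L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. \emph{SIAM J. Math. Data Sci.}, 6, 2024.

\bibitem[MU25]{MU25} A.~Montanari and P.~Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.

\bibitem[MZ22]{MZ22} A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.}, 50, 2022. arXiv:2007.12826.

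\bibitem[Ngu19]{Ngu19} Q.~Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.

\bibitem[NH17]{NH17} Q.~Nguyen and M.~Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.

\bibitem[OS20]{OS20} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020. arXiv:1902.04674.

\bibitem[SC16]{SC16} D.~Soudry and Y.~Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.

\bibitem[Sha20]{Sha20} N.~Shazeer. GLU variants improve transformer. arXiv:2002.05202, 2020.

\bibitem[SJL19]{SJL19} M.~Soltanolkotabi, A.~Javanmard, and J.~Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

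\bibitem[SK16]{SK16} T.~Salimans and D.~Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. \emph{NeurIPS}, 2016.

\bibitem[Sma76]{Sma76} S.~Smale. A convergent process of price adjustment and global Newton methods. \emph{J. Math. Econom.}, 3:107--120, 1976.

\bibitem[VBB19]{VBB19} L.~Venturi, A.~Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem[Wan26]{Wan26} Y.~Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.

\end{thebibliography}

\end{document}
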